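# Exact Asymptotics of the Minimax Error Probability in Secure State Estimation with Byzantine Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static state is estimated from $k$ rounds of Gaussian measurements taken by $m$ sensors, $q$ of which may report arbitrary values. Ren, Mo, Chen and Johansson gave an implicit characterization of the best exponential rate for the worst-case probability of an error larger than $\delta$. We determine the probability itself. For every system it is of exact order $k^{d/6-1/2}\exp(-k\sigma^2\delta^2/2)$, where $\sigma^2$ is an explicit eigenvalue and $d$ is an integer determined by the sensor geometry. Every $d\ge0$ occurs. For almost every system, and for every scalar one, we also find the leading constant. Finally, one estimator attains the optimal rate for all $\delta$ with heterogeneous sensors, which answers a question of those authors.

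## I. Introduction

A fusion center that collects data over a network cannot assume that all of its sensors are honest. When $q$ sensors may be compromised, noiseless recovery is possible exactly when the state stays observable after any $2q$ sensors are removed [2]. Estimators with error guarantees are known for Gaussian noise [3] and for bounded noise [4].

The closest work is that of Ren, Mo, Chen and Johansson [1], who studied the worst-case probability that the error exceeds $\delta$. Their main result [1, Theorem 2] shows that a Chebyshev-center estimator, tuned to $\delta$, attains the best decay rate $u(\delta)$. This rate is defined by a nonconvex optimization over all observations. They also gave an explicit upper bound $\bar u(\delta)$, and showed that the trimmed mean attains it for all $\delta$ when the sensors are identical. They left uniform optimality for heterogeneous sensors open, and noted the difficulty of doing well also when fewer than $q$ sensors are attacked [1, Remark 3].

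A decay rate leaves a factor $\exp(o(k))$ undetermined. To our knowledge, related work does not determine this factor. Results on Byzantine hypothesis testing [5], [6] concern exponents, and recent minimax results under contamination [7], [8] concern squared error up to constants. Huber's exact robust confidence limits [9] treat a scalar location parameter under independent contamination. Sharp tail asymptotics are known for sample means [10] and for estimators without an adversary [11].

This paper makes three contributions.

1. We prove that $u(\delta)=\bar u(\delta)$ for every system, and that one estimator attains this rate for all $\delta$. Among consistent estimators, it has the best rate against every attacked set of size at most $q$ simultaneously (Theorem 1).
2. We determine the minimax error probability of every system up to a constant factor (Theorem 2).
3. For regular systems, which include almost all systems and all scalar ones, we determine it up to a factor $1+o(1)$ (Theorems 3 and 4).

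Theorem 1 rests on a weighted form of Kirszbraun's intersection theorem [12], which we prove by adapting Schoenberg's argument [13]. Lipschitz extension has been used to construct decoders before [14], [15]. The converse in Theorem 1 combines the two-state attack of [1, Lemma 7] with Bahadur's argument for consistent estimators [16]. Theorems 2 and 3 come from a study of the configurations in which Kirszbraun's inequality is nearly an equality.

*Organization:* Section II states the problem. Section III gives the uniformly optimal estimator, and Section IV the exact asymptotics. Section V contains examples and Section VI concludes. Proofs are collected in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm. For $S\subseteq\{1,\dots,m\}$, $y_S$ and $A_S$ consist of the rows indexed by $S$, and $D_S$ is the diagonal projection that sets the coordinates in $S$ to zero. $P_Z$ is the orthogonal projection onto a subspace $Z$. The standard Gaussian density, in any dimension, is $\varphi$, and $Q(t)=\int_t^\infty\varphi\sim\varphi(t)/t$. The Chebyshev center of a compact subset of $\mathbb R^n$ is the center of its smallest enclosing ball. It is a convex combination of $n+1$ points of the set on the boundary of that ball.

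## II. Problem Formulation

### A. System Model

We use the model of [1]. At time $k$, sensor $i\in\{1,\dots,m\}$ reports
$$y_i(k)=H_ix+w_i(k)+a_i(k),$$
where $x\in\mathbb R^n$, $H_i\in\mathbb R^{1\times n}$, and the $w_i(k)\sim\mathcal N(0,W_i)$ are independent with $W_i>0$. Let $H$ have rows $H_i$, let $W=\operatorname{diag}(W_i)$, and fix $q\ge1$.

**Assumption 1.** The biases $a_i(k)$ vanish outside an unknown fixed set $C$ with $|C|\le q$. The attacker knows $x$, the system and the estimator. It sees the past and present measurements of the sensors in $C$, and may randomize.

**Assumption 2.** The system is $2q$-observable, that is,
$$\sigma^2\triangleq\min_{|S|\le 2q}\lambda_{\min}\Big(\sum_{i\notin S}H_i^\top H_i/W_i\Big)>0 .$$

The bound of [1, Lemma 7] is $\bar u(\delta)=\sigma^2\delta^2/2$.

### B. Performance Metric

For a possibly randomized estimator $f$, let $e_C(f,k,\delta)$ be the supremum of $\mathbb P(\|\hat x_k-x\|>\delta)$ over all states and all attacks on $C$. Put
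$$e(f,k,\delta)=\max_{|C|\le q}e_C(f,k,\delta),\qquad e^*(k,\delta)=\inf_f e(f,k,\delta).$$
The maximum is attained at some $|C|=q$. The rate is $r(f,\delta)=\liminf_k-k^{-1}\log e(f,k,\delta)$, and $r_C$ is defined from $e_C$ in the same way. By [1, Theorem 2], $u(\delta)=\max_f r(f,\delta)$. We call $f$ *consistent* if $e(f,k,\delta)\to0$ for every $\delta>0$.

### C. Problems of Interest

1. *Uniform optimality.* Does one estimator attain $u(\delta)$ for all $\delta$?
2. *Exact order.* What is $e^*(k,\delta)$ up to a constant factor?
3. *Exact constant.* What is it up to a factor $1+o(1)$?

## III. Uniformly Optimal Estimator for Heterogeneous Sensors

### A. Normalized Model

Let $\bar y(k)$ be the vector of time averages of the reports. Set
$$A=W^{-1/2}H/\sigma,\qquad y=\sqrt k\,W^{-1/2}\bar y(k),\qquad t=\sigma\delta\sqrt k,$$
and multiply states and estimates by $\sigma\sqrt k$. The *one-shot model* is
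$$y=Ax+w,\qquad w_{C^c}\sim\mathcal N(0,I),\qquad w_C=a\ \text{ arbitrary},\tag{1}$$
and an error means $\|\hat x-x\|>t$. The next lemma is essentially [1, Lemma 1].

**Lemma 1.** An estimator for (1) yields an estimator at time $k$, and conversely, without increasing the worst-case error probability for any $C$. In particular, $e^*(k,\delta)$ is the minimax error probability in (1).

*Proof.* See Appendix A.

For $|S|\le2q$, define
$$G_S=A^\top D_SA\succeq I,\qquad z_S(y)=G_S^{-1}A^\top D_Sy .$$
Thus $z_S$ is the least-squares estimate that ignores $S$.

**Definition 1.** An *explanation* of $y$ is a pair $(x,C)$ with $|C|\le q$. Its *residual* is $\xi=D_C(y-Ax)$.

### B. Estimator Based on an Intersection of Ellipsoids

For $|C|\le q$, let
$$\sigma_C^2=\min_{|C'|\le q}\lambda_{\min}\Big(\sum_{i\notin C\cup C'}H_i^\top H_i/W_i\Big),\qquad\gamma_C=\sigma/\sigma_C\le1 .$$
We have $G_C\succ\gamma_C^{-2}I$. Indeed, if $v$ is a bottom eigenvector of $G_C$, removing a sensor $i\notin C$ with $A_iv\ne0$ strictly lowers the smallest eigenvalue. Hence
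$$\Phi_C(c,y)=(c-z_C)^\top(\gamma_C^2I-G_C^{-1})^{-1}(c-z_C)-\|D_C(y-Az_C)\|^2$$
is strictly convex in $c$. Define
$$f^\circ(y)=\arg\min_c\ \max_{|C|\le q}\Phi_C(c,y).$$
This is a single convex program that does not involve $\delta$. Since $f^\circ$ is homogeneous of degree one, in the original units it is a fixed function of $\bar y(k)$.

**Lemma 2.** The ellipsoids $\{c:\Phi_C(c,y)\le0\}$, $|C|\le q$, have a common point. Every explanation $(x,C)$ of $y$ satisfies $\|f^\circ(y)-x\|\le\gamma_C\|\xi\|$.

*Proof.* See Appendix A.

**Theorem 1.**

1. For all $k$ and $\delta>0$,
$$Q(t)\le e^*(k,\delta)\le e(f^\circ,k,\delta)\le\mathbb P(\chi^2_{m-q}>t^2).$$
Hence $r(f^\circ,\delta)=u(\delta)=\sigma^2\delta^2/2$ for every $\delta$.
2. For every consistent $f$, every $|C|\le q$ and every $\delta>0$,
$$r_C(f,\delta)\le r_C(f^\circ,\delta)=\sigma_C^2\delta^2/2 .$$

*Proof.* See Appendix A.

Consistent estimators therefore face no trade-off between thresholds, or between attacks of different sizes.

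## IV. Exact Asymptotics of the Error Probability

The two bounds in part 1 of Theorem 1 differ by a factor of order $t^{m-q-1}$. This section closes the gap.

### A. Critical Simplices

For $|S|\le2q$, let $\ell_S=\ker(G_S-I)$. We call $S$ *critical* if $\ell_S\neq\{0\}$, that is, if $S$ attains the minimum in Assumption 2.

**Lemma 3.** If $S$ is critical, then $|S|=2q$, $\ell_S$ is a line, and $A_iv\ne0$ for all $i\in S$ and all nonzero $v\in\ell_S$.

*Proof.* See Appendix B.

**Definition 2.** A *critical simplex* is a family of at least two pairs $(x_j,C_j)$, with distinct unit vectors $x_j\in\mathbb R^n$ and $|C_j|=q$, such that

- $0\in\operatorname{conv}\{x_j\}$;
- $x_j-x_l\in\ell_{C_j\cup C_l}$ whenever $j\ne l$;
- $A_{C_i}(x_j-x_l)=0$ whenever $i,j,l$ are distinct.

Splitting a critical set $S$ into halves $C,C'$ and taking a unit vector $v\in\ell_S$ gives the critical simplex $\{(-v,C),(v,C')\}$. So at least one exists.

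**Lemma 4.** There are finitely many critical simplices, and the vertices of each are affinely independent.

*Proof.* See Appendix B.

The origin thus has unique barycentric coordinates in a critical simplex. We call a vertex *active* if its coordinate is positive and *idle* otherwise. The *degeneracy* $d\in\{0,\dots,n-1\}$ of the system is the largest number of idle vertices in a critical simplex.

### B. Exact Order for All Systems

**Theorem 2.** There is a constant $K=K(H,W,q)$ such that, whenever $t=\sigma\delta\sqrt k\ge1$,
$$K^{-1}\,t^{d/3}Q(t)\le e^*(k,\delta)\le K\,t^{d/3}Q(t).$$
For fixed $\delta$, the minimax error probability is therefore of exact order $k^{d/6-1/2}\exp(-k\sigma^2\delta^2/2)$.

*Proof.* See Appendix C.

### C. Exact Constant for Regular Systems

**Definition 3.** The system is *regular* if every critical simplex has two vertices.

**Remark 1.** Scalar systems are regular. So are systems with a unique critical set, since three vertices give three different critical sets.

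The critical set is unique for almost every $H$. To see this, take distinct $2q$-sets $S,S'$ and $i\in S\setminus S'$. The smallest eigenvalue $\lambda$ for $S$ in Assumption 2 does not depend on $H_i$. The matrix for $S'$ is $P+H_i^\top H_i/W_i$, where $P$ involves at least $n-1$ other rows and has simple spectrum almost everywhere. Then $\operatorname{adj}(P-\lambda I)\neq0$, so $\det(P-\lambda I+H_i^\top H_i/W_i)$ is a nonzero polynomial in $H_i$.

An *arc* is a triple $\alpha=(C,C',v)$ such that $\{(-v,C),(v,C')\}$ is a critical simplex. Its reverse is $\bar\alpha=(C',C,-v)$, and its *label* is $\nu(\alpha)=(C,A_Cv)$. For a given arc we write $S=C\cup C'$ and let $\beta$ be the centered Gaussian vector in $v^\perp$ with covariance $(G_S|_{v^\perp})^{-1}$. By Lemma 3, this covariance is strictly smaller than $I$.

A *prior* $p$ assigns to each label $\nu=(C,h)$ a bounded continuous function $p_\nu\ge0$ on $\mathbb R^C$, with $\sum_\nu\int p_\nu=1$. For $u\in\mathbb R^S$ and $\theta\in v^\perp$, set
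$$f_\alpha(u)=p_{\nu(\alpha)}(u_C)\,\varphi(u_{C'}),\qquad F_\alpha(u,\theta)=\mathbb E\big[f_\alpha(u+A_S\beta)\,\mathrm e^{\|\beta+\theta\|^2/2}\big],$$
and define
$$\kappa=\sup_p\ \sum_\alpha\int_{\mathbb R^S}\inf_{\theta}\sqrt{F_\alpha(u,\theta)F_{\bar\alpha}(u,\theta)}\,du .\tag{2}$$
Taking $\theta=0$ shows that $\kappa<\infty$.

**Theorem 3.** For a regular system, $e^*(k,\delta)=(\kappa+o(1))\,Q(\sigma\delta\sqrt k)$ as $\delta\sqrt k\to\infty$.

*Proof.* See Appendix D.

We can evaluate (2) for both classes in Remark 1.

**Theorem 4.**

1. Let $n=1$. Suppose that $2q-s$ of the numbers $H_i^2/W_i$ strictly exceed the $2q$-th largest one, and that $s+l$ of them equal it. Then
$$\kappa=\sqrt{\binom{l+\lfloor s/2\rfloor}{l}\binom{l+\lceil s/2\rceil}{l}} .$$
2. Let $S$ be the only critical set, with unit $v\in\ell_S$. Put $B=A_S|_{v^\perp}$ and $N=(G_S|_{v^\perp}-I)^{-1}$. For a split of $S$ into halves $(C,C')$ and $q\times q$ matrices $X_1,X_2\succeq0$, put
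$$T_1=\operatorname{diag}(X_1,I)+BNB^\top,\qquad T_2=\operatorname{diag}(I,X_2)+BNB^\top,$$
with blocks indexed by $C,C'$. Then $\kappa$ is the maximum, over all splits and all $X_1,X_2$ with $T_1,T_2\succ0$, of
$$\frac{(\det T_1\det T_2)^{1/4}}{\det\big(\frac{T_1+T_2}2\big)^{1/2}}\ \det\Big(I+N-NB^\top\frac{T_1^{-1}+T_2^{-1}}2BN\Big)^{1/2}.\tag{3}$$
In particular, $\det(I+(N^{-1}+B^\top B)^{-1})\le\kappa^2\le\det(I+N)$.

*Proof.* See Appendix E.

## V. Numerical Examples

### A. Heterogeneous Sensors

Take the system of [1, Section V-A]: $H=[1,0;\,0,1;\,1,2;\,2,1]$, $W=\operatorname{diag}(1,2,2,1)$ and $q=1$. The only critical set is $\{1,4\}$, and the remaining information matrix has eigenvalues $3/2\pm\sqrt2$. Hence $\sigma^2=3/2-\sqrt2$ and $1<\kappa<1.016$.

### B. Homogeneous Sensors

Here $s=2q$ and $l=m-2q$, so $\kappa=\binom{m-q}{q}$. For $m=5$ and $q=1$ this gives $\kappa=4$, which can be seen directly for the trimmed mean. A very large false report turns it into the largest of four averages of three honest sensors, so it errs with probability $(4+o(1))Q(t)$. The simulated values in [1, Section V-C] are lower than this attack produces.

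### C. Every Degeneracy Occurs

Let $n\ge2$, $q=1$ and $W=I$, and consider the simplex with vertices $-\mathbf e_1,\mathbf e_1,\dots,\mathbf e_n$. Use $n+1$ sensors whose rows are large multiples of the facet normals, and $n$ sensors whose rows form $I_n$.

Removing two sensors of the first group leaves smallest eigenvalue $1$, attained along an edge. Any other removal leaves $n$ independent large rows. So $\sigma=1$, the simplex is critical, and $d=n-1$. For instance,
$$H=[2,2;\ -2,2;\ 0,2;\ 1,0;\ 0,1]$$
has $e^*(k,\delta)$ of order $k^{-1/3}\exp(-k\delta^2/2)$. Theorem 3 therefore cannot hold for all systems.

## VI. Conclusion and Future Work

We found the optimal rate in closed form, together with an estimator that attains it at all thresholds. We then determined the exact order of the minimax error probability for all systems, and its leading constant for regular ones. The constant for non-regular systems remains open. As in [1], our estimators enumerate sensor subsets, so computation for large $q$ is a second open direction.

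## Appendix A: Proofs of the Results in Section III

*Proof of Lemma 1.* The compromised reports are independent of the honest noise. Conditioning on them gives (1).

Conversely, let the attacker draw a Gaussian record in advance for each sensor in $C$, subtract its time average, and add the constant that produces the desired $a$. The centered records of all $m$ sensors are then independent of $y$, and their law does not depend on $(x,C,a)$. They only randomize the estimator. ∎

*Proof of Lemma 2.* Completing the square gives
$$\Phi_C(c,y)=\sup_x\big[\gamma_C^{-2}\|x-c\|^2-\|D_C(y-Ax)\|^2\big].$$
Both claims follow if the balls with center $x$ and radius $\gamma_C\|\xi\|$, taken over all explanations, have a common point. By compactness it suffices to treat finitely many explanations $(x_j,C_j)$.

Write $\gamma_j=\gamma_{C_j}$ and $\gamma_{jl}=\min(\gamma_j,\gamma_l)$. Outside $C_j\cup C_l$ we have $\xi_j-\xi_l=-A(x_j-x_l)$. Hence $\|x_j-x_l\|\le\gamma_{jl}\|\xi_j-\xi_l\|$.

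Let $c$ minimize $\max_j(\|x_j-c\|^2-\gamma_j^2\|\xi_j\|^2)$. By first-order optimality, $c=\sum\lambda_jx_j$ is a convex combination of the points that attain the maximum. Suppose this maximum is positive. For any two such points,
$$2\langle x_j-c,x_l-c\rangle>\gamma_{jl}^2\big(\|\xi_j\|^2+\|\xi_l\|^2-\|\xi_j-\xi_l\|^2\big)=2\gamma_{jl}^2\langle\xi_j,\xi_l\rangle .$$
Summing with weights $\lambda_j\lambda_l$ gives the contradiction
$$0>\sum_{j,l}\lambda_j\lambda_l\gamma_{jl}^2\langle\xi_j,\xi_l\rangle=\int_0^\infty\Big\|\sum_{j:\gamma_j^2>s}\lambda_j\xi_j\Big\|^2ds\ge0 .\qquad∎$$

*Proof of Theorem 1.* Lemma 2, applied to the true explanation, gives
$$e_C(f^\circ,k,\delta)\le\mathbb P(\chi^2_{m-|C|}>k\sigma_C^2\delta^2).$$
This proves achievability in both parts, and shows that $f^\circ$ is consistent.

For the converses, let $C'$ and a unit vector $v$ attain $\sigma_C$, and let $x'=x+\mu v$. Under $\mathbb P$, the state is $x$ and the sensors in $C$ simulate $x'$. Under $\mathbb P'$, the state is $x'$ and the sensors in $C'\setminus C$ simulate $x$. Both laws of $y$ are Gaussian with identity covariance, and their means are at distance $\mu/\gamma_C$.

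For part 1, choose $C$ with $\gamma_C=1$ and take $\mu>2t$. No estimate is correct for both states, so the two error probabilities sum to at least $2Q(\mu/2)$. Let $\mu\downarrow2t$.

For part 2, take $\mu=\sigma\sqrt k(\delta+2\delta')$ with $\delta'>0$. By consistency, the event $\|\hat x-x'\|\le\sigma\sqrt k\,\delta'$ eventually has $\mathbb P'$-probability at least $1/2$. By the Neyman–Pearson lemma, its $\mathbb P$-probability is at least $Q(\sigma_C\sqrt k(\delta+2\delta'))$. Under $\mathbb P$ this event is an error. Let $k\to\infty$ and then $\delta'\downarrow0$. ∎

## Appendix B: Proofs of Lemmas 3 and 4, and Supporting Lemmas

*Proof of Lemma 3.* Let $v\in\ell_S$ be a unit vector, and choose $j\notin S$ with $A_jv\ne0$. If $|S|<2q$, add $j$ to $S$. If $A_iv=0$ for some $i\in S$, exchange $i$ for $j$. Either change makes $\|D_SAv\|<1$, which is impossible. If $\dim\ell_S\ge2$, then for a given $i\in S$ some nonzero $v\in\ell_S$ has $A_iv=0$, which we have just excluded. ∎

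*Proof of Lemma 4.* By Lemma 3, the sets $C_j$ are disjoint. The map $A_{C_i}$ takes one value at all vertices other than $x_i$, and a different value at $x_i$. This proves affine independence.

The sets $C_j$ determine all edge directions, and hence determine the simplex up to translation and scaling. Requiring circumcenter $0$ and circumradius $1$ leaves only a choice of sign. ∎

**Notation for a critical simplex $T$.** Let $V$ be the span of its vertices, $V_0$ the span of its active vertices, and $Z=V\cap V_0^\perp$. Both spans are also affine hulls. The vectors $P_Zx_j$, for idle $x_j$, form a basis of $Z$.

Put $L=D_{\cup_jC_j}A$. Definition 2 gives $L(x_j-x_l)=D_{C_j\cup C_l}A(x_j-x_l)$. These differences span $V$, so
$$L^\top Lx=A^\top Lx=x\qquad(x\in V).\tag{4}$$
Let $y_T$ vanish outside $\cup_jC_j$, and equal $A_{C_j}x_l$ on $C_j$ for any $l\ne j$. Then $(x_j,C_j)$ explains $y_T$ with the unit residual $-Lx_j$.

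From now on, all explanations have $|C|=q$. For two explanations of the same $y$, with $S=C\cup C'$,
$$\Delta\triangleq\|\xi-\xi'\|^2-\|x-x'\|^2=\|(\xi-\xi')_S\|^2+(x-x')^\top(G_S-I)(x-x')\ge0 .$$
Consequently
$$\operatorname{dist}(x-x',\ell_S)=O(\sqrt\Delta),\qquad\|\xi-\xi'+D_SA(x-x')\|\le\sqrt\Delta .\tag{5}$$
For convex weights with $\sum\lambda_jx_j=0$, the variance identity gives
$$E\triangleq\sum_j\lambda_j(\|\xi_j\|^2-\|x_j\|^2)=\Big\|\sum_j\lambda_j\xi_j\Big\|^2+\sum_{j<l}\lambda_j\lambda_l\Delta_{jl}\ge0 .\tag{6}$$
We call two explanations *tight* if $\Delta=0$ and $x\ne x'$.

**Lemma 5.**

(a) If $(x,C)$ and $(x',C')$ are tight, and $(x,C'')$ has the same residual as $(x,C)$, then $C''=C$.

(b) Pairwise tight explanations of $y$ with $\|x_j\|=1$ and $\sum\lambda_jx_j=0$, for some convex weights, form a critical simplex $T$. If also $\sum\lambda_j\xi_j=0$, then $\xi_j=-Lx_j$ and $y=y_T$.

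*Proof.* For a tight pair, $x-x'\in\ell_S$, so $C$ and $C'$ are disjoint. Also $\xi=\xi'$ on $S$. At each index of $S$ one of the two residuals is zero, so both vanish on $S$.

(a) For $i\in C$, we get $y_i-A_ix=A_i(x'-x)\ne0$, whereas $\xi_i=0$. Thus $C\subseteq C''$, and the sizes agree.

(b) We get $y_{C_i}=A_{C_i}x_j$ for all $j\ne i$, which verifies Definition 2. By (5), $\xi_j-\xi_l=-L(x_j-x_l)$. Averaging over $l$ gives $\xi_j=-Lx_j$, so $y$ vanishes outside $\cup_jC_j$. ∎

The lower bounds use the standard flat-prior argument. Suppose $J\ge0$ is invariant under translations by $\operatorname{range}A$. Write $\int^\circ J$ for its integral over $\{y:z(y)\in[0,1]^n\}$, where $z$ is a linear left inverse of $A$. A different choice of $z$ shears this set along $\operatorname{range}A$ and leaves the integral unchanged.

**Lemma 6.** Let $\pi_j\ge0$ be finitely many bounded functions on $\mathbb R^{C_j}$ with total integral one. Put
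$$\Pi(w)=\sum_j\pi_j(w_{C_j})\varphi(w_{C_j^c}),\qquad J(y)=\inf_c\int_{\|x-c\|>t}\Pi(y-Ax)\,dx .$$
Then $e^*\ge\int^\circ J$.

*Proof.* Define $J_M$ by also restricting the integral to $\|x-z(y)\|\le M$. Since $\Pi(y-Ax)$ is integrable in $x$, we have $J_M\uparrow J$. Draw the attack from $(\pi_j)$, and draw $x$ uniformly from $[-M-M',M+M']^n$ with $M'$ an integer. The Bayes error is at least $(M'/(M+M'))^n\int^\circ J_M$. Let $M'\to\infty$ and then $M\to\infty$. ∎

## Appendix C: Proof of Theorem 2

By Theorem 1, it suffices to treat large $t$.

### A. Supporting Lemma

Consider the finitely many pairs $(\xi^\circ,\mathcal Z)$ in which $\xi^\circ=-Lx_j$ comes from a vertex of one critical simplex and $\mathcal Z=LZ$ comes from a possibly different one. Each $\mathcal Z$ has dimension at most $d$. Define
$$\Psi(\xi)=\min\Big\{1,\ \min_{(\xi^\circ,\mathcal Z)}\ \min_{w\in\mathcal Z}\big(\|\xi-\xi^\circ-w\|^2+\|w\|^3\big)\Big\}.$$
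This function is $2$-Lipschitz.

**Lemma 7.** There is a constant $K_0\ge1$ with the following property. If $n+1$ explanations of one vector satisfy $\|x_j\|=1$ and $\sum\lambda_jx_j=0$ for convex weights $\lambda_j$, then $\sum_j\lambda_j\Psi(\xi_j)\le K_0E$.

*Proof.* Otherwise there is a sequence of such configurations, and of numbers $\varepsilon>0$, with
$$E\le\varepsilon^2\qquad\text{and}\qquad\varepsilon^{-2}\sum_j\lambda_j\Psi(\xi_j)\to\infty .$$
In particular $\varepsilon\to0$. Pass to a subsequence on which the $C_j$ are fixed, $x_j\to x_j^*$, $\lambda_j\to\lambda_j^*$, and the ratios below converge in $[0,\infty]$. Put
$$J_0=\{j:\lambda_j^*>0\}\ \subseteq\ J_1=\{j:\lambda_j/\varepsilon\to\infty\}\ \subseteq\ J_2=\{j:\lambda_j/\varepsilon^2\to\infty\},$$
and let $\varepsilon_j=\varepsilon/\sqrt{\lambda_j}$ for $j\in J_2$. Indices outside $J_2$ contribute $O(\varepsilon^2)$ to $\sum\lambda_j\Psi(\xi_j)$. So we reach a contradiction once we show that $\Psi(\xi_j)=O(\varepsilon_j^2)$ for $j\in J_2$.

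*Step 1: the limit.* By (6),

- $\sum\lambda_j\xi_j=O(\varepsilon)$;
- $\Delta_{jl}=O(\varepsilon_j^2)\to0$ for $j\in J_2$ and $l\in J_0$;
- $\Delta_{jl}\to0$ for $j,l\in J_1$.

The residuals indexed by $J_0$ are bounded, and hence so are those indexed by $J_2$. We may assume $\xi_j\to\xi_j^*$ on $J_2$. These limits are residuals of explanations of a common vector.

After repeated points are merged, Lemma 5(b) shows that the limits indexed by $J_1$ form a critical simplex $T$. Its active vertices are those indexed by $J_0$, and $\xi_j^*=-Lx_j^*$ on $J_1$. Below, $L$, $V_0$ and $Z$ refer to $T$. The same lemma, applied to $J_0\cup\{j\}$, shows that $\xi_j^*$ is one of the vectors $\xi^\circ$ for every $j\in J_2$.

*Step 2: the shape.* Choose $a,b\in J_0$ with $x_a^*\ne x_b^*$. By (5), $x_b-x_a=s(x_b^*-x_a^*)+O(\varepsilon)$ for some $s\to1$. Define $c,c'\to0$ by
$$x_a=s(x_a^*-c),\qquad\xi_a=s(\xi_a^*-c').$$
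Let $j\in J_2$. By (5), the vector $x_j-s(x_j^*-c)$ is within $O(\varepsilon_j)$ of both $\ell_{C_j\cup C_a}$ and $\ell_{C_j\cup C_b}$.

These two subspaces meet only at $0$. If $x_j^*\notin\{x_a^*,x_b^*\}$, this holds because three points of a sphere are not collinear. Otherwise $C_j$ equals $C_a$ or $C_b$ by Lemma 5(a), and one of the subspaces is zero. Using the second part of (5) for the residuals, we obtain
$$x_j=s(x_j^*-c)+O(\varepsilon_j),\qquad\xi_j=s(\xi_j^*-c')+O(\varepsilon_j)\qquad(j\in J_2).\tag{7}$$

*Step 3: the center.* For $j\notin J_1$, we have $\lambda_j=O(\varepsilon)$ and
$$\lambda_j\|\xi_j\|\le\lambda_j\big(\|\xi_a\|+2+\sqrt{\Delta_{ja}}\big)=O(\varepsilon).$$
Sum (7) over $J_1$ with weights $\lambda_j$, and use $\lambda_j\varepsilon_j\le\varepsilon$. This gives
$$c=\sum_{j\in J_1}\lambda_jx_j^*+O(\varepsilon),\qquad c'=-Lc+O(\varepsilon).\tag{8}$$

*Step 4: the sphere.* Since $\|x_j\|=1$, (7) gives
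$$2\langle x_j^*,c\rangle=1+\|c\|^2-s^{-2}+O(\varepsilon_j).$$
Averaging over $J_0$ with weights $\lambda_j^*$ shows that $s^{-2}=1+\|c\|^2+O(\varepsilon)$. Therefore $\langle x_j^*,c\rangle=O(\varepsilon_j)$ on $J_2$, and in particular $P_{V_0}c=O(\varepsilon)$.

Let $J'\subseteq J_1$ index the idle vertices of $T$. By (8),
$$c=w+O(\varepsilon),\qquad w=\sum_{j\in J'}\lambda_jP_Zx_j^*\in Z .$$
Up to repetitions, the vectors $P_Zx_j^*$ with $j\in J'$ are a basis of $Z$. Hence $\lambda_j=O(\|w\|)$ on $J'$, and
$$\|w\|^2=\sum_{j\in J'}\lambda_j\langle x_j^*,w\rangle=O\Big(\sum_{j\in J'}\lambda_j\varepsilon_j\Big)=O(\varepsilon\|w\|^{1/2}).$$
Thus $\|w\|^3=O(\varepsilon^2)$, which implies $s=1+O(\varepsilon)$. Now (7) and (8) give $\xi_j=\xi_j^*+Lw+O(\varepsilon_j)$. Hence $\Psi(\xi_j)=O(\varepsilon_j^2)$. ∎

### B. Achievability

Let $\eta=1/K_0$, and define
$$\mathcal G=\{\xi:\|\xi\|^2\le1+\eta\Psi(\xi)\},\qquad\mathcal X(y)=\{x:D_C(y-Ax)\in\mathcal G\text{ for some }|C|=q\}.$$
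Following [1], we use a Chebyshev center, but of this modified set. The estimate is $t$ times the center of $\mathcal X(y/t)$, or $0$ if the set is empty. It is measurable because $\mathcal X$ is compact-valued and upper semicontinuous.

If $\xi\in\mathcal G$ and $R>1$, then $\|\xi/R\|^2<1+\eta\Psi(\xi/R)$. This is clear when $\|\xi/R\|<1$. Otherwise it follows from $\|\xi\|^2-\|\xi/R\|^2>2\|\xi-\xi/R\|$ and the Lipschitz bound on $\Psi$.

Suppose some $\mathcal X(y)$ has radius $R>1$. Translate its center to $0$, write $0$ as a convex combination of $n+1$ farthest points, and divide everything by $R$. Lemma 7 then gives
$$E<\eta\sum_j\lambda_j\Psi(\xi_j)\le E,$$
which is impossible. So every radius is at most $1$, and an error requires the true residual to satisfy $\xi/t\notin\mathcal G$.

Let $m'=m-q$. Write $\xi=R\omega$, where $R^2\sim\chi^2_{m'}$ and $\omega$ is independent and uniform on the unit sphere of $\mathbb R^{C^c}$. If $\xi/t\notin\mathcal G$, then $R>t$ and
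$$R^2-t^2>\eta t^2\Psi(\omega)-2t(R-t)\ge\eta t^2\Psi(\omega)-(R^2-t^2).$$
Since $\Psi\le1$, the chi-square tail bound gives
$$e^*=O\big(t^{m'-2}\mathrm e^{-t^2/2}\big)\ \mathbb E\,\mathrm e^{-\eta t^2\Psi(\omega)/4}.$$

For $0<h<1$, the set $\{\Psi\le h^2\}$ lies within distance $h$ of finitely many discs of dimension at most $d$ and radius $h^{2/3}$. It is therefore covered by $O(h^{-d/3})$ balls of radius $2h$, and
$$\mathbb P(\Psi(\omega)\le h^2)=O(h^{m'-1-d/3}).$$
The exponent is positive because $m'\ge n+1$, so this bound also holds for $h\ge1$. Integrating it shows that the expectation above is $O(t^{-(m'-1-d/3)})$. Hence $e^*=O(t^{d/3-1}\mathrm e^{-t^2/2})$.

### C. Lower Bound

Take a critical simplex $T$ with $d$ idle vertices, so that $\dim Z=d$.

*The observations.* First, $\operatorname{range}A\cap LZ=\{0\}$. Indeed, let $Ax=Lw$ with $w\in Z$. By (4), $P_Vx=w$, so $\|Ax\|=\|w\|\le\|x\|$. This forces $x=0$, because the empty set is not critical. Also, (4) shows that $A^\top$ is injective on $LV$, so $\operatorname{range}A+(LV)^\perp=\mathbb R^m$. We can therefore write
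$$\mathbb R^m=\operatorname{range}A\oplus LZ\oplus\Omega\qquad\text{with }\Omega\perp LV .$$

Choose $w_0\in Z$ with $\langle w_0,x_j\rangle=1$ for every idle $x_j$. For a constant $K_1$ to be fixed below, consider
$$y=ty_T+L\tau+\omega,\qquad\tau=\tau'+K_1t^{-1/3}w_0,\qquad\tau'=\sum_{j\text{ idle}}\mu_jP_Zx_j,\tag{9}$$
where $0\le\mu_j\le t^{1/3}$, $\omega\in\Omega$ and $\|\omega\|\le1$. The translates of these vectors by $\operatorname{range}A$ have $\int^\circ$-measure of order $t^{d/3}$. By Lemma 6, it suffices to bound $J(y)$ below by a constant times $t^{-1}\mathrm e^{-t^2/2}$ on (9).

*The states on which an estimate fails.* Fix an estimate $c$. For large $t$, we have $\tau'\in\operatorname{conv}\{tx_j\}$. Indeed, its idle barycentric coordinates are $\mu_j/t\ge0$, and its active ones tend to positive limits. Hence $\langle c-\tau',tx_j-\tau'\rangle\le0$ for some $j$.

Let $n_j$ be the unit vector along $tx_j-\tau'$, and consider the states
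$$x=\tau'+(t+s)n_j+h,\qquad0<s<1/t,\quad h\perp n_j,\quad\|h\|\le1,\quad\langle h,c-\tau'\rangle\le0 .$$
They fill a volume of order $1/t$. Each satisfies $\|x-c\|\ge\|x-\tau'\|>t$ and $\|x-\tau'\|^2\le t^2+4$.

*Their likelihood.* The residual of $(x,C_j)$ is
$$\xi=L(\tau-tx_j)+D_{C_j}\big(\omega-A(x-tx_j)\big).$$
By (4) and $\omega\perp LV$, the inner product of the two terms is $-\langle\tau-tx_j,x-tx_j\rangle$. Hence
$$\begin{aligned}\|\xi\|^2&\le\|x-\tau\|^2+2+2\|A\|^2\|x-tx_j\|^2\\&\le t^2-2K_1t^{-1/3}\langle x-\tau',w_0\rangle+2\|A\|^2\|x-tx_j\|^2+O(1).\end{aligned}$$

- If $x_j$ is active, then $x_j\perp Z$. So $\|x-tx_j\|=O(1)$ and $\langle x-\tau',w_0\rangle=O(t^{1/3})$. Thus $\|\xi\|^2\le t^2+O(1)$.
- If $x_j$ is idle, then $\|x-tx_j\|=O(t^{1/3})$ and $\langle x-\tau',w_0\rangle=t+O(t^{1/3})$, with constants that do not depend on $K_1$. A large $K_1$ gives $\|\xi\|^2\le t^2-t^{2/3}$ for large $t$.

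The corresponding attack $(y-Ax)_{C_j}$ lies within $1+\|A\|\|x-tx_j\|$ of $t(y_T-Ax_j)_{C_j}$. Give all vertices equal prior mass, and let $\pi_j$ be uniform on a ball around this point. Take a large constant radius for active vertices, and radius $t$ for idle ones.

Up to constants, the states above then contribute at least $t^{-1}\mathrm e^{-t^2/2}$ in the active case, and at least $t^{-1-q}\mathrm e^{-t^2/2+t^{2/3}/2}$ in the idle case. The second quantity is eventually the larger. This is the required bound on $J$. ∎

## Appendix D: Proof of Theorem 3

### A. Preliminaries

For an arc $\alpha$, let $y_\alpha=y_{\bar\alpha}$ be the vector $y_T$ of its simplex. It equals $A_Cv$ on $C$, $-A_{C'}v$ on $C'$, and $0$ elsewhere. Put $\rho_S(y)=y-Az_S(y)$. This linear projection has kernel $\operatorname{range}A$ and fixes $y_\alpha$.

**Lemma 8.** Let the system be regular.

(a) Different pairs $\{\alpha,\bar\alpha\}$ have different cosets $y_\alpha+\operatorname{range}A$.

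(b) For each $\epsilon_0>0$, the following holds for all small $\epsilon>0$. Suppose $\|y-y_\alpha\|\le\epsilon$, and $(x,C_0)$ explains $y$ with $\|\xi\|\le1+\epsilon$ and $\|x\|\ge1-\epsilon$. Then, after possibly reversing $\alpha$, we have $C_0=C$ and $\|x+v\|\le\epsilon_0$.

(c) For each $\epsilon>0$, the following holds for all small $\eta>0$. If $\|\rho_S(y)-y_\alpha\|>\epsilon$ for every arc, then the states of all explanations of $y$ with $\|\xi\|\le1+\eta$ lie in a ball of radius $1$.

*Proof.* Let $(x,C_0)$ explain $y_\alpha$. By the parallelogram law, $\|\xi\|^2-\|x\|^2$ is the average of its two values of $\Delta$ against $(-v,C)$ and $(v,C')$. So $\|x\|\le\|\xi\|$. If $\|\xi\|\le1\le\|x\|$, both values of $\Delta$ vanish. Regularity and Lemma 5(b) then force $x=\pm v$, and Lemma 5(a) determines $C_0$. Part (b) follows by compactness.

If $y_{\alpha'}=y_\alpha+Az$, then the states $\pm v'-z$ explain $y_\alpha$ with unit residuals. So $\|v'\pm z\|\le1$, which gives $z=0$. The previous paragraph now gives $\alpha'\in\{\alpha,\bar\alpha\}$. This proves (a).

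If (c) fails, take counterexamples with $\eta\to0$. Translate each Chebyshev center to $0$, and write it as a convex combination of $n+1$ farthest points. These points are bounded, by (6). Along a subsequence, the sets $C_j$ are fixed and the points, residuals and weights converge.

In the limit, $\|x_j\|\ge1\ge\|\xi_j\|$, so $E=0$ in (6). By Lemma 5(b), the limit points of positive weight form a critical simplex. By regularity, it comes from an arc $\alpha$. Its two sensor sets are disjoint, so every coordinate of the translated observations converges. The limit is $y_\alpha$, again by Lemma 5(b). This contradicts $\|\rho_S(y)-y_\alpha\|>\epsilon$. ∎

A *local rule* consists of Borel maps $\theta_\alpha:\mathbb R^S\to v^\perp$ and $\psi_\alpha:\mathbb R^S\to\mathbb R$, with $\theta_{\bar\alpha}=\theta_\alpha$ and $\psi_{\bar\alpha}=-\psi_\alpha$. For $b\in\mathbb R^C$, define
$$R_\alpha(b)=\mathbb E\exp\big(\psi_\alpha(U)+\tfrac12\|\beta+\theta_\alpha(U)\|^2\big),\qquad U=(b,w_{C'})-A_S\beta,\tag{10}$$
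where $w_{C'}$ is standard Gaussian and independent of $\beta$. The Bayes risk of the rule is
$$\sum_\alpha\int R_\alpha\,p_{\nu(\alpha)}=\sum_{\{\alpha,\bar\alpha\}}\int\big[\mathrm e^{\psi_\alpha}F_\alpha(u,\theta_\alpha)+\mathrm e^{-\psi_\alpha}F_{\bar\alpha}(u,\theta_\alpha)\big]du .\tag{11}$$
At each $u$, the infimum of the bracket over $(\theta,\psi)$ is $2\inf_\theta\sqrt{F_\alpha F_{\bar\alpha}}$.

**Lemma 9.** For each $\kappa'>\kappa$, some bounded Lipschitz local rule satisfies $\sum_{\alpha:\nu(\alpha)=\nu}R_\alpha(b)\le\kappa'$ for all $\nu$ and $b$.

*Proof. Truncation.* Choose $\lambda>1$ such that $\mathbb E\,\mathrm e^{\lambda\|\beta\|^2/2}<\infty$ for every arc. Put
$$a_\alpha(u)=\mathbb E f_\alpha(u+A_S\beta),\qquad\bar a(u)=\mathbb E\big[(f_\alpha+f_{\bar\alpha})(u+A_S\beta)\,\mathrm e^{\lambda\|\beta\|^2/2}\big].$$
The integral of $\bar a$ is bounded uniformly in $p$. Fix $\gamma\in(0,1)$, and let $\gamma'=\gamma^{1-1/\lambda}$.

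If $a_\alpha\le\gamma\bar a$ at $u$, Hölder's inequality gives $F_\alpha(u,0)\le\gamma'\bar a$. The choice $\theta=0$, $\mathrm e^\psi=1/\sqrt{\gamma'}$ then makes the bracket in (11) at most $2\sqrt{\gamma'}\,\bar a$. The case $a_{\bar\alpha}\le\gamma\bar a$ is symmetric.

In the remaining case, let $\mu_\alpha$ be the mean of $\beta$ under the weight $f_\alpha(u+A_S\beta)/a_\alpha(u)$. Jensen's inequality gives
$$F_\alpha(u,\theta)\ge\gamma\bar a\,\mathrm e^{\|\theta+\mu_\alpha\|^2/2},$$
and likewise for $\bar\alpha$. The bracket at $(0,0)$ is at most $\bar a$, so $\mu_\alpha$ and $\mu_{\bar\alpha}$ are bounded in terms of $\gamma$ alone. The same then holds for every $(\theta,\psi)$ that does at least as well as $(0,0)$.

Fix $\kappa''\in(\kappa,\kappa')$ and take $\gamma$ small. Near-minimizers can be selected measurably from a countable dense set. We obtain one bound $M$ such that, for every prior, some rule with $\|\theta\|,|\psi|\le M$ has Bayes risk at most $\kappa''$.

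*Minimax.* These bounded rules form a weakly compact convex subset of a Gaussian $L^2$ space. On this set, (11) is convex and, by dominated convergence, norm-continuous. It is therefore weakly lower semicontinuous. It is also affine in $p$.

Fan's theorem [17] permits exchanging $\min$ and $\sup$ for a function that is convex and lower semicontinuous on a compact convex set and concave on a convex set. So one rule has Bayes risk at most $\kappa''$ for all priors. This means that $\sum_{\nu(\alpha)=\nu}R_\alpha(b)\le\kappa''$ for every $\nu$ and almost every $b$.

*Smoothing.* Convolve this rule with $\mathcal N(0,h^2I)$. The result is bounded and Lipschitz. By Jensen's inequality, its risk at $b$ is at most that of the old rule with $b$ replaced by $\mathcal N(b,h^2I)$ and $w_{C'}$ by $\mathcal N(0,(1+h^2)I)$. The first replacement preserves the bound $\kappa''$, now for every $b$. The second changes each term by at most a total variation distance times $\mathbb E\,\mathrm e^{M+(\|\beta\|+M)^2/2}$. This tends to $0$ as $h\to0$. ∎

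### B. Achievability

Take the rule of Lemma 9, with bound $M$. Choose $\epsilon_0\in(0,1)$ so small that

- $\mathbb E\,\mathrm e^{g(\beta)}<\infty$ for every arc, where $g(\beta)=M+(\|\beta\|+M)^2/(2-2\epsilon_0)$;
- distinct labels $(C,h)$ and $(C,h')$ satisfy $\|h-h'\|>(1+\|A\|)\epsilon_0$.

Choose $\epsilon\le\epsilon_0$ as in Lemma 8(b). By Lemma 8(a), we can also make the regions
$$\mathcal Y_\alpha=\mathcal Y_{\bar\alpha}=\{y:\|\rho_S(y)-ty_\alpha\|\le\epsilon t\}$$
disjoint for different pairs. Then choose $\eta\le\epsilon$ as in Lemma 8(c).

On $\mathcal Y_\alpha$, put $u=(\rho_S(y)-ty_\alpha)_S$ and estimate
$$\hat x=z_S(y)+\theta_\alpha(u)+\psi_\alpha(u)\,v/t .$$
Elsewhere, use the Chebyshev center of the states that have an explanation with $\|\xi\|\le(1+\eta)t$, or $0$ if there are none.

Fix the true $(x,C_0,a)$. The event $\|\xi\|>(1+\eta)t$ has probability $o(Q(t))$, and we discard it. By Lemma 8(c), an error then requires $y\in\mathcal Y_\alpha$ for some $\alpha$. For large $t$, apply Lemma 8(b) to the explanation $((x-z_S)/t,C_0)$ of $\rho_S(y)/t$. After orienting $\alpha$, we get
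$$C_0=C,\qquad\|z_S-x-tv\|\le\epsilon_0t,\qquad\|a/t-2A_Cv\|\le(1+\|A\|)\epsilon_0 .$$
Call this error event $\mathcal E_\alpha$. By the last inequality, all arcs for which it can occur share one label.

The vector $z_S-x$ has law $\mathcal N(0,G_S^{-1})$ and is independent of $w_{C'}$. Write it as $(t+s/t)v+\beta$. Then $s$ is independent of $\beta$, and has density at most $\mathrm e^{-s}\varphi(t)/t$. With $b=a-2tA_Cv$ and $U$ as in (10), direct substitution gives $u=U-(s/t)A_Sv$. The error condition reads
$$s+\psi_\alpha(u)+\frac{(s+\psi_\alpha(u))^2}{2t^2}+\frac12\|\beta+\theta_\alpha(u)\|^2>0 .\tag{12}$$

On $\mathcal E_\alpha$ we have $|s+\psi_\alpha(u)|\le2\epsilon_0t^2$ for large $t$, so (12) implies $s>-g(\beta)$. Since the rule is bounded and Lipschitz, (12) also implies
$$s+\psi_\alpha(U)+\tfrac12\|\beta+\theta_\alpha(U)\|^2>-h_t,\qquad h_t=K_2(1+|s|+\|\beta\|)^2/t,$$
where $K_2$ does not depend on $b$. For any $\zeta>0$, integration over $s$ gives
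$$\frac{t\,\mathbb P(\mathcal E_\alpha)}{\varphi(t)}\le\mathrm e^{\zeta}R_\alpha(b)+\mathbb E\int_{-g(\beta)}^\infty\mathbf 1\{h_t>\zeta\}\,\mathrm e^{-s}ds .$$
The last term does not depend on $b$, and tends to $0$ by dominated convergence. Summing over the arcs of one label gives $\limsup e^*/Q(t)\le\mathrm e^\zeta\kappa'$. Let $\zeta\downarrow0$ and $\kappa'\downarrow\kappa$.

### C. Lower Bound

Fix a prior $p$. Apply Lemma 6 with $\pi_\nu(a)=p_\nu(a-2th)$ for each label $\nu=(C,h)$, and integrate only over the disjoint regions $\mathcal Y_\alpha$.

On $\mathcal Y_\alpha$, write $y=Az+ty_\alpha+(u,u')$, where $u\in\mathbb R^S$, and $u'\in\mathbb R^{S^c}$ is orthogonal to $\operatorname{range}A_{S^c}$. Then $z=z_S(y)$ and $dy=\sqrt{\det G_S}\,dz\,du\,du'$. Each fixed $(u,u')$ lies in the region for large $t$.

By invariance, take $z=0$. Write the estimate as $c=\theta+\psi v/t$ with $\theta\perp v$. In the term of $\Pi$ with label $\nu(\alpha)$, substitute $x=-(t+s/t)v-\beta$. As in (12), an error occurs whenever $s+\psi+\|\beta+\theta\|^2/2>0$. Treating $\bar\alpha$ in the same way gives
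$$\sqrt{\det G_S}\,J(y)\ge\frac{\varphi(t)}t\,\varphi(u')\inf_{\theta,\psi}\big[I_{\alpha,t}(\theta,\psi)+I_{\bar\alpha,t}(\theta,-\psi)\big],$$
where
$$I_{\alpha,t}(\theta,\psi)=\mathbb E\int_{-\psi-\|\beta+\theta\|^2/2}^\infty\mathrm e^{-s-s^2/(2t^2)}f_\alpha\big(u+A_S\beta+\tfrac stA_Sv\big)\,ds .$$

We claim that the lower limit of this infimum is at least $2\inf_\theta\sqrt{F_\alpha F_{\bar\alpha}}$. We may assume that $F_\alpha(u,0)$ and $F_{\bar\alpha}(u,0)$ are positive. Take near-minimizers $(\theta_t,\psi_t)$ along a sequence that attains the lower limit.

- If a subsequence converges to $(\theta,\psi)$, Fatou's lemma gives at least $\mathrm e^\psi F_\alpha(u,\theta)+\mathrm e^{-\psi}F_{\bar\alpha}(u,\theta)$.
- Otherwise, by symmetry, we may assume $\psi_t\ge0$ along a subsequence. Then $\psi_t+\|\beta+\theta_t\|^2/2\to\infty$ for every $\beta$, and Fatou's lemma gives $I_{\alpha,t}\to\infty$.

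This proves the claim. Now apply Fatou's lemma in $(u,u')$, sum over the pairs $\{\alpha,\bar\alpha\}$, and take the supremum over $p$. The result is $\liminf e^*/Q(t)\ge\kappa$. ∎

## Appendix E: Proof of Theorem 4

Write $m_\nu=\int p_\nu$.

*Part 1.* Here $\beta=\theta=0$. By the Cauchy–Schwarz inequality, the term of $\alpha$ in (2) is at most $\sqrt{m_{\nu(\alpha)}m_{\nu(\bar\alpha)}}$, with equality when $p_\nu=m_\nu\varphi$ for all $\nu$. So $\kappa$ is the largest adjacency eigenvalue of the bipartite graph that joins $(C,+)$ to $(C',-)$ whenever $C\cup C'$ is critical.

A critical set consists of the $2q-s$ strictly larger sensors and any $s$ of the $s+l$ tied ones. If a non-isolated $C$ contains $j$ tied sensors, its degree is $\binom{l+s-j}{l}$, and each of its neighbors has degree $\binom{l+j}{l}$. Every component is therefore biregular, and its largest eigenvalue is the geometric mean of these two degrees. Their product is log-concave in $j$ and symmetric about $s/2$. It is largest at $j=\lfloor s/2\rfloor$, which is feasible because $s\le2q$.

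*Part 2.* All arcs now have different labels, and $\sum_\alpha\sqrt{m_{\nu(\alpha)}m_{\nu(\bar\alpha)}}\le1$. So it is optimal to put mass $1/2$ on each label of one pair $\{\alpha,\bar\alpha\}$. Index these two arcs by $j=1,2$. We must maximize
$$\mathcal B(p_1,p_2)=\int\inf_\theta\sqrt{F_1F_2}\,du$$
over probability densities $p_1,p_2$.

*Gaussian priors.* Weighting the law of $\beta$ by $\mathrm e^{\|\beta+\theta\|^2/2}$ gives $\mathcal N(N\theta,N)$ with total mass $\det(I+N)^{1/2}\mathrm e^{\theta^\top(I+N)\theta/2}$. So for $p_j=\mathcal N(0,X_j)$,
$$F_j(u,\theta)=\det(I+N)^{1/2}\,\mathrm e^{\theta^\top(I+N)\theta/2}\,\varphi_{T_j}(u+BN\theta),$$
where $\varphi_T$ is the $\mathcal N(0,T)$ density. This is the weighted density of $U$. Hence the formula and (11) remain valid for singular $X_j$, provided $T_j\succ0$.

Let $\bar T=(T_1^{-1}+T_2^{-1})/2$ and $\Xi=I+N-NB^\top\bar TBN$. Since $T_j\succeq BNB^\top$, we have $I\preceq\Xi\preceq I+N$. The minimizing $\theta$ is $\Xi^{-1}NB^\top\bar Tu$. What remains is a Gaussian function of $u$ with precision matrix
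$$\bar T+\bar TBN\,\Xi^{-1}NB^\top\bar T,$$
whose determinant is $\det\bar T\det(I+N)/\det\Xi$. Integration gives (3). The Bayes rule has $\theta$ linear in $u$, and $\psi=\frac12\log(F_2/F_1)$ equal to a constant plus a quadratic form.

*The maximum is attained.* The first factor in (3) is $\int\sqrt{\varphi_{T_1}\varphi_{T_2}}\le1$, and the second is bounded. The first tends to $0$ if some $X_j$ is unbounded, as one sees by projecting onto a top eigenvector of $X_j$. It also tends to $0$ if the $X_j$ stay bounded and some $\det T_j\to0$, because $T_1+T_2\succeq I$. So (3) attains a maximum $\kappa_0$ at some $(X_1,X_2)$. By continuity, $\sup\mathcal B\ge\kappa_0$.

*No other prior does better.* Fix the Bayes rule at this maximizer. Gaussian integration in (10) gives $R_j(b)=R_j(0)\,\mathrm e^{b^\top\Gamma_jb/2}$ for a symmetric matrix $\Gamma_j$. The mean of $R_j$ under $\mathcal N(0,X)$ is
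$$g_j(X)=R_j(0)\det(I-X\Gamma_j)^{-1/2},\qquad\text{and}\qquad g_j(X_j)=\kappa_0 .$$

Near this point, the Bayes risk is finite and smooth in the covariances and in the finitely many coefficients of the rule. The optimal coefficients depend smoothly on the covariances, and the risk is stationary in the coefficients. By the chain rule, the gradient of (3) in $X_j$ equals that of $g_j/2$. This is a positive multiple of the symmetric matrix $\Lambda_j=\Gamma_j(I-X_j\Gamma_j)^{-1}$.

Optimality over the positive semidefinite cone gives $\Lambda_j\preceq0$ and $\Lambda_jX_j=0$. Hence
$$\Gamma_j=\Lambda_j(I-X_j\Gamma_j)=\Lambda_j\preceq0,\qquad X_j\Gamma_j=0 .$$
It follows that $R_j(b)\le R_j(0)=\kappa_0$ for all $b$. For arbitrary densities, (11) now gives
$$2\mathcal B(p_1,p_2)\le\int R_1p_1+\int R_2p_2\le2\kappa_0 .$$
Maximizing over the splits proves the formula for $\kappa$. The two stated bounds follow from the choice $X_1=X_2=I$ and from $\Xi\preceq I+N$. ∎
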